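# A Short Proof of the Fixed-Knot Asymptotics of Penalized Splines in Varying-Coefficient Models

Claude

*Autonomous unpublished manuscript*

*Varying-coefficient models are linear models whose coefficients are functions of a further covariate. Lu, Zhang, and Zhu (2008) showed that their penalized spline estimators are strongly consistent if the smoothing parameters are $o(1)$, and asymptotically normal if they are $o(n^{-1/2})$. The coefficient functions are assumed to be splines with fixed knots, the errors to be centered, of finite variance and independent of the covariates, and the normalized Gram matrix of the random sample to have a nonsingular limit. This article derives both results from one completion of the square and the classical limit theorems for a sample mean. It uses no uniform convergence, subsequence argument, or limit theorem for weighted sums. The true parameter must be interior to the parameter space, but that space need not be compact.*

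**Keywords** Asymptotic normality; Penalized spline; Ridge regression; Strong consistency; Varying-coefficient models.

**Mathematics Subject Classification** 62G05; 62G08; 62G20.

## 1. Introduction

A varying-coefficient model relates a response $Y$ to a scalar covariate $t$ and a $p$-vector $X$ by

$$Y=X^\tau\beta(t)+\epsilon. \tag{1.1}$$

The functions $\beta(t)=(\beta_1(t),\ldots,\beta_p(t))^\tau$ are unknown, and $\tau$ denotes transposition. The error $\epsilon$ has mean zero and variance $\sigma^2<\infty$, and it is independent of $(t,X)$.

Since the work of Hastie and Tibshirani (1993), this model has been fitted by local polynomials (Fan and Zhang, 1999), smoothing splines (Hoover et al., 1998), and basis expansions (Huang et al., 2002). Lu et al. (2008) used the penalized B-splines of Eilers and Marx (1996), with one smoothing parameter for each coefficient function. Their main results, Theorems 3.1 and 3.2, give strong consistency and asymptotic normality for fixed knots.

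Their proof has two stages. Consistency is obtained by the compactness method of nonlinear least squares (Jennrich, 1969). The criterion is shown to converge uniformly, a convergent subsequence of minimizers is extracted, and its limit is identified. Normality is then obtained from the first-order condition and a central limit theorem for weighted sums of errors. Yu and Ruppert (2002) had proved results of this kind for single-index models, also on a compact parameter space, and later relaxed the compactness (Yu and Ruppert, 2004).

With fixed knots, the estimator is a generalized ridge estimator (Hoerl and Kennard, 1970), so other methods are available. Knight and Fu (2000) treat ridge regression through the convergence of minimizers of convex random functions. For least squares, Freedman (2007) conditions on the design and applies Lindeberg's theorem. Closest to this article are the textbook treatment of least squares under random sampling (Hansen, 2022, Ch. 7) and the ridge calculation of Montiel Olea et al. (2026, Proposition 1). Both use the explicit formula for the unconstrained estimator. The former assumes moments of the regressors, and the latter takes the central limit theorem for the score as a hypothesis.

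We adapt the textbook argument to the hypotheses of Lu et al. by two observations. First, their assumption on the Gram matrix forces the regressors to have finite second moments. The score is therefore an ordinary mean of independent and identically distributed (i.i.d.) vectors with finite covariance. Second, the unconstrained minimizer converges to the true parameter, so it eventually lies in the parameter space and is also the constrained minimizer. The explicit formula thus proves consistency instead of presupposing it, and the whole first stage of the original proof can be dropped. The formula itself is classical and appears as Eq. (A.3) of Lu et al. The simplification lies in reducing their two theorems to it, and we claim no new technique for ordinary least squares.

Section 2 defines the estimator. Section 3 states the assumptions and the theorems, and the Appendix contains the proofs.

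## 2. Penalized Spline Estimation

Let $(y_i,X_i,t_i)$, $i\ge1$, be i.i.d. observations from (1.1), with $X_i=(x_{i1},\ldots,x_{ip})^\tau$ and $t_i\in[a,b]$. As in Lu et al. (2008), we suppose that $\beta_r(t)=B_r^\tau(t)c_r$, where $B_r(t)$ is a vector of $N_r$ B-splines whose degree and knots do not depend on $n$. Put $q=N_1+\cdots+N_p$ and

$$z_i=\big(x_{i1}B_1^\tau(t_i),\ldots,x_{ip}B_p^\tau(t_i)\big)^\tau,\qquad \theta_0=(c_1^\tau,\ldots,c_p^\tau)^\tau\in\mathbb R^q .$$

Then $y_i=z_i^\tau\theta_0+\epsilon_i$.

Let $S_r$ be the symmetric matrix for which $\theta^\tau S_r\theta$ is the sum of the squared differences, of a fixed order, of the $r$th block of $\theta$. For smoothing parameters $\lambda_{nr}\ge0$, the penalized criterion is

$$L_n(\theta)=\frac1n\sum_{i=1}^n(y_i-z_i^\tau\theta)^2+\theta^\tau P_n\theta,\qquad P_n=\sum_{r=1}^p\lambda_{nr}S_r. \tag{2.1}$$

We write $\hat\theta_n$ for any estimator that minimizes $L_n$ over the parameter space $\Theta\subseteq\mathbb R^q$ whenever the minimum is attained. Its value in other cases is immaterial.

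## 3. Asymptotic Properties

We work in the setting of Sec. 2, under two assumptions.

**Assumption 1.** The set $\Theta$ contains a neighborhood of $\theta_0$.

**Assumption 2.** The matrices $\Omega_n=n^{-1}\sum_{i=1}^n z_iz_i^\tau$ converge almost surely to a nonsingular matrix $\Omega$.

These are the assumptions of Lu et al. (2008) with the compactness of $\Theta$ omitted. They cover both minimization over their compact set and unconstrained minimization.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $\lambda_{nr}\to0$ for $r=1,\ldots,p$. Then, almost surely, $L_n$ has a unique minimizer over $\Theta$ for all large $n$, and $\hat\theta_n\to\theta_0$.*

See Appendix A for the proof.

**Theorem 3.2.** *Let Assumptions 1 and 2 hold, and let $\sqrt n\,\lambda_{nr}\to0$ for $r=1,\ldots,p$. Then*

$$\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{D}N(0,\sigma^2\Omega^{-1}).$$

See Appendix B for the proof.

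**Remark 3.1.** Let the matrix $C_r$ select the $r$th block of $\theta$, and put $\hat\beta_r(t)=B_r^\tau(t)C_r\hat\theta_n$. B-splines are bounded, so under the conditions of Theorem 3.1, $\hat\beta_r\to\beta_r$ uniformly on $[a,b]$ almost surely. Under those of Theorem 3.2, for each $t$,

$$\sqrt n\,\{\hat\beta_r(t)-\beta_r(t)\}\xrightarrow{D}N\big(0,\ \sigma^2B_r^\tau(t)C_r\Omega^{-1}C_r^\tau B_r(t)\big).$$

**Remark 3.2.** The proofs apply unchanged to smoothing parameters chosen from the data. Theorem 3.1 then requires $\lambda_{nr}\to0$ almost surely, and Theorem 3.2 holds if, in addition, $\sqrt n\,\lambda_{nr}\to0$ in probability.

**Remark 3.3.** Lu et al. state their theorems for a random sample, although their proof treats the $z_i$ as weights. Both theorems also hold for nonrandom $z_i$ satisfying Assumption 2, with i.i.d. errors of mean zero and variance $\sigma^2$. Appendix C supplies the one step that changes. It is not used for the theorems as stated.

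## 4. Appendix

Appendices A and B rely on three classical facts (see Durrett, 2019, Chs. 2–3; van der Vaart, 1998, Ch. 2). The original proof uses a form of each.

* *Strong law.* The averages of i.i.d. variables $\xi_i$ that are integrable or nonnegative converge almost surely to $E\xi_1$. In the nonnegative case, $E\xi_1=\infty$ is allowed.
* *Central limit theorem.* If the $\xi_i$ are i.i.d. vectors with mean zero and finite covariance $\Sigma$, then $n^{-1/2}\sum_{i\le n}\xi_i\xrightarrow{D}N(0,\Sigma)$.
* *Slutsky's lemma.* If $V_n\xrightarrow{D}V$, $R_n\xrightarrow{P}0$, and $M_n\xrightarrow{P}M$ for a constant matrix $M$, then $M_nV_n+R_n\xrightarrow{D}MV$.

### A. *Proof of Theorem* 3.1

For each $v\in\mathbb R^q$, the strong law for the nonnegative variables $(v^\tau z_i)^2$ gives

$$E(v^\tau z_1)^2=\lim_n v^\tau\Omega_nv=v^\tau\Omega v<\infty .$$

Hence $Ez_1z_1^\tau=\Omega$, and this matrix, being nonsingular, is positive definite. Since $\epsilon_i$ is independent of $z_i$, the i.i.d. vectors $\epsilon_iz_i$ have mean zero and covariance $\sigma^2\Omega$. Their average $u_n=n^{-1}\sum_{i\le n}\epsilon_iz_i$ therefore satisfies

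$$u_n\to0\ \text{ a.s.},\qquad \sqrt n\,u_n\xrightarrow{D}N(0,\sigma^2\Omega). \tag{A.1}$$

Put $H_n=\Omega_n+P_n$ and $g_n=u_n-P_n\theta_0$. Since $P_n\to0$, we have $H_n\to\Omega$ and $g_n\to0$ almost surely. Fix a sample sequence for which these limits hold. For large $n$, the symmetric matrix $H_n$ is positive definite. Writing $d_n=H_n^{-1}g_n$ and expanding (2.1), we get

$$L_n(\theta_0+h)-L_n(\theta_0)=h^\tau H_nh-2h^\tau g_n=(h-d_n)^\tau H_n(h-d_n)-d_n^\tau H_nd_n .$$

Thus $\theta_0+d_n$ is the unique minimizer of $L_n$ over $\mathbb R^q$. As $d_n\to\Omega^{-1}0=0$, this point lies in $\Theta$ for large $n$ by Assumption 1, and it is then the unique minimizer over $\Theta$. So, almost surely,

$$\hat\theta_n-\theta_0=H_n^{-1}g_n\quad\text{for all large }n, \tag{A.2}$$

and the right side tends to zero. ∎

### B. *Proof of Theorem* 3.2

Now $\sqrt n\,P_n\theta_0\to0$, so (A.1) gives $\sqrt n\,g_n\xrightarrow{D}N(0,\sigma^2\Omega)$. Interpret $H_n^{-1}$ as $0$ when $H_n$ is singular. Almost surely, $H_n^{-1}\to\Omega^{-1}$, and by (A.2) the difference $\sqrt n(\hat\theta_n-\theta_0)-H_n^{-1}\sqrt n\,g_n$ is eventually zero. Slutsky's lemma yields

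$$\sqrt n\,(\hat\theta_n-\theta_0)\xrightarrow{D}N(0,\sigma^2\Omega^{-1}\Omega\,\Omega^{-1})=N(0,\sigma^2\Omega^{-1}).\qquad∎$$

### C. *Proof of Remark* 3.3

The matrix $\Omega$ is still positive definite, being a nonsingular limit of nonnegative definite matrices. The only other use of random sampling was to obtain (A.1). We verify it for nonrandom $z_i$ by standard arguments.

Fix $v\in\mathbb R^q$, and put $a_i=v^\tau z_i$ and $A_n=\sum_{i\le n}a_i^2$, so that $A_n/n\to v^\tau\Omega v$. Grouping the indices into blocks $2^k\le i<2^{k+1}$ gives

$$\sum_{i\ge1}\frac{a_i^2}{i^2}\le\sum_{k\ge0}4^{-k}A_{2^{k+1}}<\infty .$$

Kolmogorov's criterion states that the averages of independent centered variables $\xi_i$ tend to zero almost surely if $\sum_i\operatorname{var}(\xi_i)/i^2<\infty$ (Feller, 1971, Sec. VII.8). With $\xi_i=a_i\epsilon_i$, it gives $v^\tau u_n\to0$ almost surely. Letting $v$ run over a basis proves the first part of (A.1).

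Next, $a_n^2/n=(A_n-A_{n-1})/n\to0$. For every $m$,

$$\max_{i\le n}\frac{a_i^2}{n}\le\frac{A_m}{n}+\sup_{i>m}\frac{a_i^2}{i},$$

so the left side tends to zero. The characteristic function of $\epsilon_1$ satisfies $\varphi(s)=\exp\{-\sigma^2s^2/2+o(s^2)\}$ as $s\to0$. Since $A_n/n$ is bounded, the characteristic function of $\sqrt n\,u_n$ at $v$ is

$$\prod_{i=1}^n\varphi\!\left(\frac{a_i}{\sqrt n}\right)=\exp\left\{-\frac{\sigma^2A_n}{2n}+o(1)\right\}\longrightarrow\exp\left\{-\frac{\sigma^2}{2}\,v^\tau\Omega v\right\}.$$

This holds for every $v$, and the limit is the characteristic function of $N(0,\sigma^2\Omega)$. Lévy's continuity theorem gives the second part of (A.1). ∎
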